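\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IDS}{\mathrm{IDS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for\\ Sparse Information Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

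\begin{abstract}
Hao, Lattimore and Deng (2021) showed that information-directed sampling (IDS) for sparse linear bandits satisfies two Bayesian regret bounds at once, of orders $\sqrt n$ and $n^{2/3}$. We give a short proof of their theorem. It combines one Cauchy--Schwarz inequality, one directional derivative and the capacity of a Gaussian channel, and it needs no mixture policy, covering argument or tuned parameter. The published statement omits a factor that depends on the range of the mean rewards, and we show that it is false without it. With that factor restored and the numerical constants corrected, we prove the theorem under its original hypotheses, with a better dependence on the sparsity.
\end{abstract}

\section{Introduction}

In a sparse linear bandit, the mean reward is a linear function of a $d$-dimensional action, and at most $s$ of its coefficients are nonzero. Over $n$ rounds, the worst-case regret is about $\sqrt{sdn}$ \citep{abbasi2012,lattimore2020}. If the action set is well conditioned, the polynomial dependence on $d$ can be traded for an $n^{2/3}$ dependence on the horizon \citep{hao2020}.

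The main theorem of \citet{hao2021} says that information-directed sampling (IDS) achieves both rates. For $K$ actions and $\Delta=\min\{\log K,\,2s\log(Cd\sqrt n/s)\}$, with $C$ an absolute constant, the published bounds on the Bayesian regret are
\begin{equation}\label{eqn:published}
\sqrt{\frac{nd\Delta}{2}}
\qquad\text{and}\qquad
\left(\frac{s^2n^2\Delta}{2C_{\min}}\right)^{1/3}.
\end{equation}
The first is for all action sets, and the second for exploratory action sets with sparse optimal actions (Definition~\ref{def:exploratory}).

The route to the second bound is indirect. One shows that IDS nearly minimizes a cubic information ratio, builds a mixture of Thompson sampling and an exploratory design, and tunes the mixing weight to make that ratio small. A covering of the parameter space then controls the total information. Our aim is to remove these auxiliary constructions.

\paragraph{Contributions}
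\begin{itemize}
\item We obtain the $n^{2/3}$ rate directly from the first-order optimality condition of IDS. The original proof derives this condition and discards one of its terms. Keeping that term makes both the mixture and the comparison of minimizers unnecessary.
\item We cover both regimes with one inequality between regret and information, and replace the covering argument by one use of a Gaussian channel.
\item We correct the statement. Neither bound in Eq.~\eqref{eqn:published} holds as printed (Section~\ref{sec:range}). Theorem~\ref{thm:IDS} restores the missing factor and adds no hypothesis. For mean rewards in $[-1,1]$, it gives Eq.~\eqref{eqn:published} up to absolute constants, with $s^2$ improved to $s$.
\end{itemize}

\section{Preliminary}

We use the model of \citet{hao2021}. The action set $\cA\subseteq[-1,1]^d$ is compact and has $K\le\infty$ elements. For an integer $1\le s\le d$, the parameter $\theta^*$ is drawn from an arbitrary known prior on
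\[
\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_2\le1\}.
\]
In round $t$, the agent uses the history $\cF_t=(A_1,Y_1,\dots,A_{t-1},Y_{t-1})$ to select $\pi_t$ from the set $\cD(\cA)$ of distributions on $\cA$. It samples $A_t\sim\pi_t$ and observes $Y_t=Y_{t,A_t}$, where $Y_{t,a}=\langle a,\theta^*\rangle+\eta_t$ and the noises $\eta_t$ are independent $N(0,1)$. Let $x^*$ be a maximizer of $\langle a,\theta^*\rangle$ over $\cA$, chosen as a measurable function of $\theta^*$. The Bayesian regret is
\[
\BR(n;\pi)=\E\Big[\sum_{t=1}^n\langle x^*-A_t,\theta^*\rangle\Big].
\]
Let $R$ be any constant such that $\max_{a\in\cA}|\langle a,\theta^*\rangle|\le R$ almost surely, and put $\sigma^2=1+R^2$. The value $R=\sqrt s$ is always valid, and $R=1$ is valid if $\|\theta^*\|_1\le1$.

\paragraph{Notation}
A subscript $t$ on $\mathbb P$, $\E$, $\Var$ or the mutual information $I$ means that it is computed under the conditional law given $\cF_t$. Entropy is denoted by $H$, and logarithms are natural. For $p\in\cD(\cA)$, let $V_p=\int aa^\top dp(a)$, with pseudo-inverse $V_p^+$. We write $\|x\|_V^2=x^\top Vx$. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

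\begin{definition}[Exploratory action set]\label{def:exploratory}
Let $\mu\in\cD(\cA)$ maximize the smallest eigenvalue of $V_\mu$, and call this eigenvalue $C_{\min}$. The action set is \emph{exploratory} if $C_{\min}\ge1$. It has \emph{sparse optimal actions} if $\|x^*\|_0\le s$ almost surely.
\end{definition}

\section{Related work}

\begin{table}[ht]
\centering
\caption{Proofs of an $n^{2/3}$ rate for IDS. The first and third rows concern frequentist variants of the algorithm.}\label{table:comparison}
\smallskip
\small
\begin{tabular}{|l|l|l|}
\hline
 & Tuned mixture & Complexity term\\
\hline
\citet{kirschner2020} & greedy and most informative action & log-determinant\\
\hline
\citet{hao2021} & Thompson sampling and $\mu$ & $\varepsilon$-net of $\Theta$\\
\hline
\citet{schwartz2025} & feel-good Thompson sampling and $\mu$ & $\varepsilon$-neighborhood comparator\\
\hline
This paper & none & Gaussian channel\\
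\hline
\end{tabular}
\end{table}

\paragraph{Sparse linear bandits}
\citet{hao2022} carried the analysis of \citet{hao2021} over to contextual bandits. The closest later work we know is that of \citet{schwartz2025}, who prove frequentist bounds for an optimistic variant of IDS when $\|\theta^*\|_1\le1$. They also compare minimizers and tune a mixture (Table~\ref{table:comparison}). They bound a surrogate cubic ratio by $54s/C_{\min}$, so the improvement from $s^2$ to $s$ already appears in their setting.

\paragraph{Information-directed sampling}
The algorithm is due to \citet{russo2018}, who used its optimality conditions to describe the support of its sampling distribution. \citet{kirschner2020} showed that its expected gap is at most twice the smallest gap, and that minimizing the squared ratio can give $n^{2/3}$ regret. \citet{lattimore2021} proved that IDS nearly minimizes every higher-order ratio. Our Eq.~\eqref{eqn:tangent} is an intermediate line of that argument, as reproduced by \citet{hao2021}. What we add is its application to $\mu$ with the information term retained.

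\paragraph{Information-theoretic analysis}
The chain-rule argument, the sub-Gaussian lower bound on information and the $O(d)$ information ratio of Thompson sampling come from \citet{russo2016}. Our weighted Cauchy--Schwarz step is a version of their trace--rank inequality and of the decoupling argument of \citet{zhang2022}. The covering argument that we avoid follows \citet{yang1999}. Gaussian capacity bounds are a standard tool for lower bounds in sparse recovery \citep{wang2010,price2011}. \citet{zhu2026} point out that earlier information-theoretic bounds for Thompson sampling implicitly scale with the reward range.

\section{Can the bounds be free of the reward range?}\label{sec:range}

They cannot. This section explains why our statement differs from Eq.~\eqref{eqn:published}. Nothing in it is used to prove Theorem~\ref{thm:IDS}.

\paragraph{Illustrative example}
Let $d=s=n=1$ and $\cA=\{-1,1\}$, and let $\theta^*$ be uniform on $\{-1,1\}$. Then $R=C_{\min}=1$ and every policy has regret $1$. Since $\Delta\le\log2$, the two expressions in Eq.~\eqref{eqn:published} are below $0.59$ and $0.71$. So the numerical constants must change even when $R=1$.

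\paragraph{Necessity of the dependence on $R$}
For general $R$, no choice of absolute constants repairs either bound.

\begin{claim}\label{claim:range}
For every sufficiently large power of two $s$, there is an exploratory instance with sparse optimal actions, $d=s$, $\log K\le s$ and $R=\sqrt{s/2}$, and a horizon $n\asymp s^2/\log s$, such that
\[
\BR(n;\pi^{\IDS})\gtrsim s^{5/2}/\log s.
\]
\end{claim}

Appendix~\ref{sec:proof_claim} gives the construction. On this instance the expressions in Eq.~\eqref{eqn:published} are $O(s^2)$ and $O(s^{7/3})$, whichever entry of the minimum is used for $\Delta$. Both bounds of Theorem~\ref{thm:IDS} are $O(s^{5/2})$ there, so neither can have a smaller power of $R$.

\section{Information-directed sampling}

\subsection{Definition of IDS}

The expected regret and the information gain of $p\in\cD(\cA)$ in round $t$ are
\[
\Delta_t(p)=\int\E_t\langle x^*-a,\theta^*\rangle\,dp(a),
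\qquad
I_t(p)=\int I_t(x^*;Y_{t,a})\,dp(a).
\]
Both are nonnegative and linear in $p$. Moreover $\Delta_t(p)\le2R$, and $I_t(p)$ is finite by Lemma~\ref{lemma:capacity}. We identify an action with its point mass. An IDS policy $\pi^{\IDS}$ is any policy whose distribution $\pi_t$ minimizes
\[
\Psi_t(p)=\Delta_t(p)^2/I_t(p)
\]
over $\cD(\cA)$ in every round. Here $0/0=0$, and $x/0=\infty$ for $x>0$. Thompson sampling $\pi^{\mathrm{TS}}$ instead plays $q_t$, the posterior law of $x^*$.

\subsection{Bayesian regret bound}

\begin{theorem}[Regret of sparse IDS]\label{thm:IDS}
Let $\Gamma=\min\{\log K,\ s\log(4d\sqrt n/s)\}$ and $\sigma^2=1+R^2$. For every action set and prior,
\[
\BR(n;\pi^{\IDS})\le\sqrt{2\sigma^2nd\,\Gamma}.
\]
If $C_{\min}>0$ (in particular, if $\cA$ is exploratory) and the optimal actions are sparse, then
\[
\BR(n;\pi^{\IDS})\le\min\left\{\sqrt{2\sigma^2nd\,\Gamma},\ \left(\frac{32R\sigma^2sn^2\,\Gamma}{C_{\min}}\right)^{1/3}\right\}.
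\]
\end{theorem}

We have $\Gamma\le\Delta$ for any $C\ge2$. When $R=1$, the two bounds read $2\sqrt{nd\Gamma}$ and $4(sn^2\Gamma/C_{\min})^{1/3}$. These are at most $2\sqrt2$ and $(128/s)^{1/3}$ times their counterparts in Eq.~\eqref{eqn:published}.

\begin{remark}
The appendix of \citet{hao2021} does contain the range, under the name $R_{\max}$. Three slips lead to Eq.~\eqref{eqn:published}. The factor $1+R^2$ obtained for the squared ratio is left out of the statement. The sub-Gaussian information bound is used with constant $2/\sigma^2$ in place of $1/(2\sigma^2)$. Finally, optimizing the mixing weight should put $R$ in the numerator, not $R^2$ in the denominator. Once repaired, that argument gives the coefficients $2\sigma^2d$ and $54R\sigma^2s^2/C_{\min}$ in Eqs.~\eqref{eqn:square} and~\eqref{eqn:cube} below. Theorem~\ref{thm:IDS} is at least as strong for all values of the parameters.
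\end{remark}

\begin{corollary}[Regret of sparse Thompson sampling]\label{cor:TS}
For every action set and prior, $\BR(n;\pi^{\mathrm{TS}})\le\sqrt{2\sigma^2nd\,\Gamma}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:IDS} and Corollary~\ref{cor:TS}]
Write $r_t=\Delta_t(\pi_t)$ and $g_t=I_t(\pi_t)$. We bound $r_t^2$ and $r_t^3$ by multiples of $g_t$, and then sum over the rounds. The two lemmas are proved in Appendices~\ref{sec:proof_design} and~\ref{sec:proof_information}.

\paragraph{Step 1: Bounding the squared regret}
The regret of Thompson sampling is controlled by the information of any design that spans the optimal actions.

\begin{lemma}\label{lemma:design}
If $p\in\cD(\cA)$ and $x^*$ lies $\mathbb P_t$-almost surely in the range of $V_p$, then
\[
\Delta_t(q_t)^2\le2\sigma^2\,\E_t\big[\|x^*\|_{V_p^+}^2\big]\,I_t(p).
\]
\end{lemma}

Take $p=q_t$. Then $V_p=\E_t[x^*x^{*\top}]$, so the range condition holds and the expectation equals $\tr(V_p^+V_p)\le d$. Hence $\Psi_t(\pi_t)\le\Psi_t(q_t)\le2\sigma^2d$, that is,
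\begin{equation}\label{eqn:square}
r_t^2\le2\sigma^2d\,g_t.
\end{equation}

\paragraph{Step 2: Bounding the cubed regret}
Assume that $C_{\min}>0$ and that the optimal actions are sparse. We may suppose $r_t>0$, and then $g_t>0$ by Eq.~\eqref{eqn:square}. For any $p\in\cD(\cA)$, the function $\log\Psi_t=2\log\Delta_t-\log I_t$ has a nonnegative derivative at its minimizer $\pi_t$ in the direction $p-\pi_t$. This says that
\begin{equation}\label{eqn:tangent}
1+\frac{I_t(p)}{g_t}\le\frac{2\Delta_t(p)}{r_t}.
\end{equation}
The choice $p=q_t$ gives $r_t\le2\Delta_t(q_t)$, and the choice $p=\mu$ gives $r_tI_t(\mu)\le4Rg_t$. Since $\|x^*\|_{V_\mu^{-1}}^2\le\|x^*\|_2^2/C_{\min}\le s/C_{\min}$, Lemma~\ref{lemma:design} with $p=\mu$ links the two:
\begin{equation}\label{eqn:cube}
r_t^3\le4r_t\Delta_t(q_t)^2\le\frac{8\sigma^2s}{C_{\min}}\,r_tI_t(\mu)\le\frac{32R\sigma^2s}{C_{\min}}\,g_t.
\end{equation}

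\paragraph{Step 3: Summing the information}
Given $\cF_t$, the action $A_t$ is independent of $(\theta^*,\eta_t)$, so $g_t=I_t(x^*;(A_t,Y_t))$. By the chain rule, $\sum_{t=1}^n\E[g_t]=I(x^*;\cF_{n+1})$.

\begin{lemma}\label{lemma:information}
Under any policy, $I(x^*;\cF_{n+1})\le\Gamma$.
\end{lemma}

If $r_t^\kappa\le c\,g_t$ in every round, with $\kappa\ge1$, Jensen's inequality therefore gives
\[
\left(\frac{\BR(n;\pi)}{n}\right)^{\kappa}
=\Big(\frac1n\sum_{t=1}^n\E[r_t]\Big)^{\kappa}
\le\frac1n\sum_{t=1}^n\E[r_t^\kappa]
\le\frac{c\,\Gamma}{n}.
\]
Applying this to Eqs.~\eqref{eqn:square} and~\eqref{eqn:cube} proves the theorem. Eq.~\eqref{eqn:square} also holds when $\pi_t=q_t$, which proves the corollary.
\end{proof}

\section{Conclusion}

The $n^{2/3}$ rate of IDS follows from two consequences of Eq.~\eqref{eqn:tangent}. In each round, IDS incurs at most twice the regret of any other distribution, and it gains at least a fraction $r_t/(4R)$ of the information of any other distribution. Neither fact uses linear rewards or sparsity, so the same step may replace mixture constructions in other models. We have not determined the best numerical constants in Theorem~\ref{thm:IDS}.

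{\small
\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2012)]{abbasi2012}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Online-to-confidence-set conversions and application to sparse stochastic bandits.
In \emph{Artificial Intelligence and Statistics}, 2012.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Hao et~al.(2020)]{hao2020}
B.~Hao, T.~Lattimore, and M.~Wang.
High-dimensional sparse linear bandits.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Hao et~al.(2021)]{hao2021}
B.~Hao, T.~Lattimore, and W.~Deng.
Information directed sampling for sparse linear bandits.
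In \emph{Advances in Neural Information Processing Systems}, 2021.
We refer to the preprint, arXiv:2105.14267.

\bibitem[Hao et~al.(2022)]{hao2022}
B.~Hao, T.~Lattimore, and C.~Qin.
Contextual information-directed sampling.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2205.10895.

\bibitem[Kirschner et~al.(2020)]{kirschner2020}
J.~Kirschner, T.~Lattimore, and A.~Krause.
Information directed sampling for linear partial monitoring.
In \emph{Conference on Learning Theory}, 2020. arXiv:2002.11182.

\bibitem[Lattimore and Gy\"orgy(2021)]{lattimore2021}
T.~Lattimore and A.~Gy\"orgy.
Mirror descent and the information ratio.
In \emph{Conference on Learning Theory}, 2021. arXiv:2009.12228.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Price and Woodruff(2011)]{price2011}
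E.~Price and D.~P. Woodruff.
$(1+\epsilon)$-approximate sparse recovery.
In \emph{Foundations of Computer Science}, 2011. arXiv:1110.4414.

\bibitem[Russo and Van~Roy(2016)]{russo2016}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem[Russo and Van~Roy(2018)]{russo2018}
D.~Russo and B.~Van~Roy.
Learning to optimize via information-directed sampling.
\emph{Operations Research}, 66(1):230--252, 2018.

\bibitem[Schwartz et~al.(2025)]{schwartz2025}
L.~Schwartz, H.~Flynn, and G.~Neu.
Sparse optimistic information directed sampling.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.24234.

\bibitem[Wang et~al.(2010)]{wang2010}
W.~Wang, M.~J. Wainwright, and K.~Ramchandran.
Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices.
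\emph{IEEE Transactions on Information Theory}, 56(6), 2010. arXiv:0806.0604.

\bibitem[Yang and Barron(1999)]{yang1999}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27(5):1564--1599, 1999.

\bibitem[Zhang(2022)]{zhang2022}
T.~Zhang.
Feel-good Thompson sampling for contextual bandits and reinforcement learning.
\emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.

\bibitem[Zhu et~al.(2026)]{zhu2026}
Y.~Zhu, J.~C. Duchi, and B.~Van~Roy.
Prior diffusiveness and regret in the linear-Gaussian bandit.
arXiv:2601.02022, 2026.

\end{thebibliography}
}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma:design}}\label{sec:proof_design}

Let $m=\E_t[\theta^*\mid x^*]-\E_t[\theta^*]$. Under $\mathbb P_t$, the reward $Y_{t,a}$ is a variable in $[-R,R]$ plus an independent standard Gaussian, so it is $\sigma^2$-sub-Gaussian. Conditioning on $x^*$ shifts its mean by $\langle a,m\rangle$. Lemma~\ref{lemma:transport}, averaged over $x^*$, gives
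\begin{equation}\label{eqn:shift}
\E_t[\langle a,m\rangle^2]\le2\sigma^2I_t(x^*;Y_{t,a}).
\end{equation}
Integrating over $a\sim p$ yields $\E_t[\|m\|_{V_p}^2]\le2\sigma^2I_t(p)$. Also,
\[
\Delta_t(q_t)=\E_t\langle x^*,\theta^*\rangle-\langle\E_tx^*,\E_t\theta^*\rangle=\E_t\langle x^*,m\rangle.
\]
Since $x^*$ lies in the range of $V_p$, the Cauchy--Schwarz inequality bounds the square of the last expression by $\E_t[\|x^*\|_{V_p^+}^2]\,\E_t[\|m\|_{V_p}^2]$. \qed

\subsection{Proof of Lemma~\ref{lemma:information}}\label{sec:proof_information}

If $K$ is finite, then $I(x^*;\cF_{n+1})\le H(x^*)\le\log K$. For the other bound, we generate the history from the support of $\theta^*$ and one noisy copy of its entries.

Let $S$ be the lexicographically first set of $s$ coordinates containing the support of $\theta^*$. Write $\theta^*_S,b_t\in\mathbb R^s$ for the restrictions of $\theta^*,A_t$ to $S$, so that $\|b_t\|_2^2\le s$. Using fresh independent variables $\xi_t\sim N(0,\Id_s/s)$ and $\zeta_t\sim N(0,1)$, produce the rewards by
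\[
W_t=\theta^*_S+\xi_t,
\qquad
Y_t=\langle b_t,W_t\rangle+\sqrt{1-\|b_t\|_2^2/s}\;\zeta_t.
\]
Given $(\theta^*,\cF_t,A_t)$, this $Y_t$ is $N(\langle A_t,\theta^*\rangle,1)$. The joint law of $(\theta^*,\cF_{n+1})$ is therefore unchanged.

The average $\bar W=\frac1n\sum_{t=1}^nW_t$ equals $\theta^*_S$ plus independent $N(0,\Id_s/(ns))$ noise. The history is a function of $(S,\bar W)$, the residuals $W_t-\bar W$, the variables $\zeta_t$ and the agent's random seeds. The last three are jointly independent of $(\theta^*,\bar W)$, because a Gaussian sample mean is independent of its residuals. By data processing, the chain rule and Lemma~\ref{lemma:capacity},
\[
I(x^*;\cF_{n+1})\le I(\theta^*;(S,\bar W))\le H(S)+I(\theta^*_S;\bar W)\le\log\binom ds+\frac s2\log(1+n).
\]
This is at most $s\log(4d\sqrt n/s)$, since $\binom ds\le(ed/s)^s$ and $e\sqrt{1+n}\le4\sqrt n$. \qed

\subsection{Proof of Claim~\ref{claim:range}}\label{sec:proof_claim}

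The optimal action will encode an index $J$, which determines almost all of the reward, and a sign vector $Z$, which hardly affects it. Information about $Z$ arrives faster, so IDS spends the whole horizon learning $Z$.

\paragraph{Step 1: The instance}
Let $d=s=2k$, with $k$ a large power of two, and set
\[
\varepsilon^2=\frac{64\log k}{k}\le1,
\qquad
n=\Big\lfloor\frac{k}{4\varepsilon^2}\Big\rfloor.
\]
Let $U\in\{-1,1\}^{d\times d}$ be a Hadamard matrix, so that $U^\top U=UU^\top=d\,\Id_d$. Draw $J\in\{1,\dots,k\}$ and $Z\in\{-1,1\}^k$ uniformly and independently. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, put $\theta^*=U(\sqrt k\,e_J,\ \varepsilon Z)/d$. Then $\|\theta^*\|_2^2=(1+\varepsilon^2)/2\le1$. For $1\le i,j\le k$ and $w\in\{-1,1\}^k$, the actions are
\[
\begin{array}{l|l}
\text{action}&\text{mean reward}\\\hline
U(0,\ e_i)&\varepsilon Z_i\\
U(-e_j,\ 0)&-\sqrt k\,\mathbf 1\{J=j\}\\
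U(e_j/2,\ w/(2k))&\tfrac12\sqrt k\,\mathbf 1\{J=j\}+\varepsilon\langle w,Z\rangle/(2k).
\end{array}
\]
We call the actions in the first row \emph{probes}.

All actions lie in $[-1,1]^d$ because $\|Uc\|_\infty\le\|c\|_1$. The uniform distribution on the first two rows has second-moment matrix $\Id_d$, so $\cA$ is exploratory. The optimal actions are sparse because $s=d$. We may take $R=\sqrt k$, and $\log K=\log(2k+k2^k)\le s$. The unique optimal action is the one in the third row with $(j,w)=(J,Z)$. Its mean reward is $(\sqrt k+\varepsilon)/2$, and it determines $(J,Z)$.

\paragraph{Step 2: IDS probes while $Z$ is uncertain}
Let $M_t=\|\E_tZ\|_2^2$. Suppose that only probes were played before round $t$ and that $M_t<k/2$. The likelihood factorizes, so under $\mathbb P_t$ the variables $J,Z_1,\dots,Z_k$ are independent and $J$ is uniform. Every posterior mean reward then lies in $[-1,1]$, and hence
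\begin{equation}\label{eqn:flat}
|\Delta_t(a)-\sqrt k/2|\le2\qquad\text{for all }a\in\cA.
\end{equation}

Since $M_t<k/2$, some $i$ has $\Var_t(Z_i)\ge1/2$. The reward of that probe is $2$-sub-Gaussian. By the argument for Eq.~\eqref{eqn:shift}, its information gain is at least $\varepsilon^2\Var_t(Z_i)/4\ge\varepsilon^2/8$.

Now let $a$ be an action in the second or third row with index $j$, and put $B=\mathbf 1\{J=j\}$. Given $B$, its mean reward has posterior variance at most $\varepsilon^2/(4k)$. By the chain rule and Lemma~\ref{lemma:capacity}, for large $k$,
\[
I_t(a)\le H(B)+I_t(x^*;Y_{t,a}\mid B)\le\frac{1+\log k}{k}+\frac{\varepsilon^2}{8k}\le\frac{2\log k}{k}=\frac{\varepsilon^2}{32}.
\]

Eq.~\eqref{eqn:tangent} gives $I_t(a)/g_t\le2\Delta_t(a)/r_t-1$ for every action $a$. Both sides average to $1$ under $\pi_t$, so equality holds on the support of $\pi_t$. By Eq.~\eqref{eqn:flat}, the right side lies in $[2/3,4/3]$ for large $k$. Every action in the support therefore satisfies
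\[
I_t(a)\ge\tfrac23g_t\ge\tfrac12\max_{a'\in\cA}I_t(a')\ge\varepsilon^2/16,
\]
and must be a probe.

\paragraph{Step 3: $Z$ stays uncertain}
We have
\[
\E[M_{n+1}]\le2\sum_{i=1}^kI(Z_i;\cF_{n+1})\le2I(Z;\cF_{n+1}\mid J)\le n\varepsilon^2\le k/4.
\]
The first inequality is Lemma~\ref{lemma:transport} for the $1$-sub-Gaussian variables $Z_i$. The second holds because $J,Z_1,\dots,Z_k$ are independent under the prior. The third follows from the chain rule and Lemma~\ref{lemma:capacity}, since the part of any mean reward that depends on $Z$ lies in $[-\varepsilon,\varepsilon]$.

The process $M_t$ is a nonnegative submartingale, so Doob's inequality gives $\mathbb P(\max_{t\le n+1}M_t\ge k/2)\le1/2$. On the complementary event, Step~2 and induction show that IDS plays only probes. Eq.~\eqref{eqn:flat} then gives $r_t\ge\sqrt k/4$ in all $n$ rounds. As $r_t$ is always nonnegative,
\[
\BR(n;\pi^{\IDS})\ge n\sqrt k/8\gtrsim s^{5/2}/\log s.
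\]
This proves the claim. \qed

\section{Supporting lemmas}

A law $Q$ on $\mathbb R$ with mean $m_Q$ is \emph{$v$-sub-Gaussian} if $\log\int e^{u(y-m_Q)}dQ(y)\le vu^2/2$ for all real $u$. By Hoeffding's lemma, a law on $[-R,R]$ is $R^2$-sub-Gaussian. The parameters add for independent sums.

\begin{lemma}[Transportation inequality; {\citealp[Chapter~4]{boucheron2013}}]\label{lemma:transport}
If $Q$ is $v$-sub-Gaussian with $v>0$, and $P$ has mean $m_P$, then $(m_P-m_Q)^2\le2v\,D_{\KL}(P\|Q)$.
\end{lemma}

\begin{proof}
The variational formula for relative entropy gives $D_{\KL}(P\|Q)\ge u(m_P-m_Q)-vu^2/2$ for every $u$. Take $u=(m_P-m_Q)/v$.
\end{proof}

\begin{lemma}[Gaussian channel; {\citealp[Chapter~9]{cover2006}}]\label{lemma:capacity}
If $X\in\mathbb R^\ell$ is square integrable and independent of $\xi\sim N(0,v\,\Id_\ell)$, then
\[
I(X;X+\xi)\le\frac\ell2\log\Big(1+\frac{\E\|X\|_2^2}{\ell v}\Big).
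\]
For $\ell=v=1$, centering $X$ gives $I(X;X+\xi)\le\Var(X)/2$.
\end{lemma}

\begin{proof}
The mutual information is the differential entropy of $X+\xi$ minus that of $\xi$. Among vectors with a given mean squared norm, the centered isotropic Gaussian has the largest differential entropy.
\end{proof}

\end{document}
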